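# WHEN THE MARGIN MATTERS: SHARP ENTROPY EXPONENTS FOR RELU NETWORKS WITH PARAMETERISED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper bounds the $L^2(P_X)$ metric entropy of infinite-width $\mathrm{ReLU}^k$ networks through a margin exponent $\alpha\le1$ of the data. It observes that the predicted loss of regularity, from $k+\frac12$ to $k+\frac\alpha2$, can be spurious. We determine when the loss is real. Let the weights of a neuron range over a $p$-parameter family of Hölder smoothness $s\ge1$, and let the data be bounded, with margin exponent $\alpha$. The best entropy exponent valid for all such families and data, in all input dimensions, is exactly

$$\frac12+\min\Big\{\frac{k+1/2}{p},\ \frac{s(k+\alpha/2)}{p}\Big\}.$$

If one of $p\ge2$ parameters is a free bias, the second denominator becomes $p-1+s\alpha$, and the exponent is again exact. Explicit examples approach these exponents as the input dimension grows. One of them uses a distribution for which the loss disappears when the weights are unrestricted. The upper bounds come from iterated polynomial partitioning. For $k\ge1$ they also remove the margin hypothesis for arbitrary nonlinear pre-activations that are uniformly $C^{k+1}$ in the parameter, at the cost of a polylogarithmic factor.

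## 1 INTRODUCTION

Consider an infinite-width network whose neurons are $\phi_\theta(x)=(g(\theta,x))_+^k$, with $\theta$ in a $p$-dimensional domain $\Theta$. Its unit variation ball is

$$\mathcal F=\overline{\mathrm{aco}}\{\phi_\theta:\theta\in\Theta\}\subset L^2(P_X).$$

Anonymous (2027), henceforth [A], studies the entropy numbers of $\mathcal F$ under the *margin law*

$$\sup_{\theta\in\Theta}P_X\big(|g(\theta,X)|\le t\big)\le C_0t^\alpha\qquad(t>0).\tag{1}$$

That paper derives regularity $k+\alpha/2$ for the map $\theta\mapsto\phi_\theta$, and hence $e_m(\mathcal F)\lesssim m^{-1/2-(k+\alpha/2)/p}$. The result is stated for ridge features in $\mathbb R^d$ with $p=d$, but its proof needs only that $g$ be $C^{k+1}$ in $\theta$. It therefore covers weights generated by a few parameters, such as the position and orientation of a filter, where $p$ is far smaller than $d$.

[A] then recovers the classical value $k+\frac12$ when the parameters with a poor margin form a sufficiently thin set. All its entropy bounds for ReLU features are upper bounds. They do not say whether a poor margin ever increases the entropy. The answer depends on the smoothness $s$ of $g$ in $\theta$.

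**For rough parameterisations the loss is real.** Over Lipschitz weight families in all input dimensions, the value $k+\alpha/2$ cannot be improved. In general it is replaced by $s(k+\alpha/2)$, until this reaches $k+\frac12$.

**For smooth parameterisations there is no loss.** Once $s\ge(2k+1)/(2k+\alpha)$, ridge features have the classical exponent with no assumption on the set of bad parameters. For $k\ge1$ this threshold is at most $\frac32$, which is below the smoothness assumed in [A].

**Contributions.**

1. **An entropy law in $(p,s,k,\alpha)$** (Theorem 2). It holds for ridge features, for all threshold features, and for all pre-activations with $s\ge k+\frac12$.
2. **A law for ridge features with a free bias** (Theorem 3). At $s=1$ it is the stratified exponent of [A] with codimension $1-\alpha$, although no stratification is assumed.
3. **Matching lower bounds** (Theorem 7). Neither exponent can be improved uniformly in the input dimension. For threshold features with $s\alpha<1$, one example matches the upper bound up to constants.
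4. **Worst-case minimax exponents** for Gaussian regression over these classes (Corollary 12).

## 2 SETTING, PRIOR BOUNDS, AND WHAT IS NEW

**Notation.** Fix integers $p\ge1$, $k\ge0$ and reals $s\ge1$, $\alpha\in[0,1]$ with $k+\alpha>0$. The value $\alpha=0$ means that no margin law is assumed. Put $\sigma_k(z)=z^k\mathbf 1\{z>0\}$, so that $k=0$ is the threshold activation.

The class $C^s$ consists of functions whose derivatives of order $r=\lceil s\rceil-1$ are $(s-r)$-Hölder. In particular $s=1$ means Lipschitz. The entropy number $e_m(K)$ is the infimum of the radii at which $2^{m-1}$ balls of $L^2(P_X)$ cover $K$.

**Definition 1 (Models).** A *model* consists of a probability space $(\mathcal X,P_X)$ and a function $g:\Theta\times\mathcal X\to\mathbb R$, where $\Theta=[0,1]^p$. We require that $g$ be measurable in $x$, that $\sup_x\|g(\cdot,x)\|_{C^s}\le A$, and that (1) hold. The features are $\phi_\theta=\sigma_k(g(\theta,\cdot))$.

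- It is a *ridge model* if $\mathcal X$ is a bounded subset of some $\mathbb R^d$ and $g(\theta,x)=W(\theta)^\top(x,1)$ with $W\in C^s$.
- It is a *free-bias model* if moreover $p\ge2$ and $g(\theta,x)=W(u)^\top(x,1)+b$, where $\theta=(u,b)\in[0,1]^{p-1}\times[0,1]$.

Compact parameter manifolds reduce to finitely many cubes. Other bounded bias ranges reduce to $[0,1]$ by rescaling.

| Model | Margin argument of [A] ($s\ge k+1$) | Exact worst-case value |
|---|---|---|
| ridge | $\frac{k+\alpha/2}{p}$ | $\min\{\frac{k+1/2}{p},\frac{s(k+\alpha/2)}{p}\}$ |
| free bias | $\frac{k+\alpha/2}{p}$ | $\min\{\frac{k+1/2}{p},\frac{s(k+\alpha/2)}{p-1+s\alpha}\}$ |
| any, $k=0$ | $\frac{\alpha}{2p}$ | $\frac{\min\{1,s\alpha\}}{2p}$ |
| any, $k\ge1$, $s\ge k+\frac12$ | $\frac{k+\alpha/2}{p}$ | $\frac{k+1/2}{p}$ |

Table 1: Values of $\gamma$ in $e_m(\mathcal F)\le m^{-1/2-\gamma+o(1)}$ under (1).

### 2.1 Related work

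**Smooth dictionaries.** Siegel & Xu (2024) convert $L^2$ smoothness of $\theta\mapsto\phi_\theta$ into entropy bounds, and prove the classical exponent sharp for Lebesgue measure. [A] localises their hypothesis. Our bounds go beyond what the uniform smoothness of this map provides. Mhaskar (2020) gains from a low-dimensional singular set of a general kernel, under regularity assumptions on the representing measure. Here that measure is arbitrary.

**Unrestricted ridge features.** When $\Theta$ is the full $d$-dimensional family, the absence of a loss is not new. Uniform approximation results (Matoušek, 1996; Siegel, 2025) give the exponent $\frac12+\frac{k+1/2}{d}$ in the supremum norm up to logarithms, as noted by Mao, Siegel & Xu (2024). It therefore holds in every $L^2(P_X)$. Those proofs use the combinatorics of half-spaces in $\mathbb R^d$, and the exponent depends on $d$. We borrow from them the idea of controlling diameters and crossings together.

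**Partitions.** Haussler (1995) bounds covering numbers by VC dimension. The VC dimension of a $C^s$ family is not controlled by $p$, and may be infinite. We use instead the polynomial partitioning theorem of Guth (2015), which extends Guth & Katz (2015). Recursive refinement is standard for cuttings (Chazelle, 1993). Replacing smooth functions by Taylor polynomials at every step of an iteration goes back to Yomdin (1987), and Zahl (2012) combines polynomial approximation with partitioning for smooth curves. Our contribution is the recursion (4), which turns these ideas and the margin law into sharp entropy exponents.

## 3 A SHARP MARGIN LAW FOR ENTROPY

Write

$$\gamma=\min\Big\{\frac{k+1/2}{p},\frac{s(k+\alpha/2)}{p}\Big\},\qquad \gamma_{\rm b}=\min\Big\{\frac{k+1/2}{p},\frac{s(k+\alpha/2)}{p-1+s\alpha}\Big\}.$$

**Theorem 2 (Upper bound).** *Suppose a model satisfies one of the following: (a) $k=0$; (b) it is a ridge model; (c) $k\ge1$ and $s\ge k+\frac12$. Then*

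$$e_m(\mathcal F)\le C\,m^{-1/2-\gamma}L(m).$$

*Here $L(m)=(\log 2m)^C$ if $s(2k+\alpha)\ne2k+1$, and $L(m)=\exp(C\sqrt{\log m})$ otherwise. If $k=0$ and $s\alpha<1$, one can take $L=1$. The constants depend only on $p,s,k,\alpha,A,C_0$, and in case (b) also on $d$.*

**Theorem 3 (Free bias).** *Every free-bias model satisfies $e_m(\mathcal F)\le C_\varepsilon m^{-1/2-\gamma_{\rm b}+\varepsilon}$ for every $\varepsilon>0$. The constant may depend on the model.*

Both theorems follow from one refinement step. For a finite nonempty $S\subset\Theta$, let

$$\omega(S,x)=\max_{\theta\in S}g(\theta,x)-\min_{\theta\in S}g(\theta,x).$$

Say that $x$ *cuts* $S$ if $g(\cdot,x)$ takes both a positive and a nonpositive value on $S$. In that case $|g(\cdot,x)|\le\omega(S,x)$ on $S$.

**Proposition 4 (One step).** *There is $C_1=C_1(p,s,A)\ge1$ with the following property. Let $S$ be a finite subset of a cube of side $\delta$ in $\Theta$. Let $\nu$ be a finite measure on $\mathcal X$, and let $1\le D\le E$ be integers. Then $S$ splits into at most $E^p+C_1DE^{p-1}$ parts $S'$, each contained in a cube of side $\delta/E$, such that*

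$$\omega(S',x)\le\frac{C_1}{D}\,\omega(S,x)+C_1\delta^s\quad\text{for all }x,\tag{2}$$

$$\nu\{x:\ x\text{ cuts }S',\ \omega(S',x)>C_1\delta^s\}\le\frac{C_1}{D}\,\nu(\mathcal X).\tag{3}$$

*In a free-bias model the same holds with cubes replaced by columns $Q\times[0,1]$, where $Q\subset[0,1]^{p-1}$ is a cube of the stated side. There are then at most $C_1DE^{p-1}$ parts.*

The proof is in Appendix A. To see where $\gamma$ comes from, define

$$U_k(S)=\mathbb E\big[\omega(S,X)^{2k}\,\mathbf 1\{X\text{ cuts }S\}\big].$$

Apply the proposition with $d\nu=\omega(S,x)^{2k}\mathbf 1\{x\text{ cuts }S\}\,dP_X$. The inputs that cut a part $S'$ are of two kinds.

- If $\omega(S',x)>2C_1\delta^s$, then (2) gives $\omega(S',x)\le2C_1\omega(S,x)/D$, and (3) gains a further factor $C_1/D$.
- Otherwise $|g(\theta,x)|\le\omega(S',x)\le2C_1\delta^s$ at any fixed $\theta\in S'$, and (1) applies.

Adding the two contributions gives

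$$U_k(S')\le C\,D^{-(2k+1)}U_k(S)+C\,\delta^{s(2k+\alpha)}.\tag{4}$$

The margin law is thus used only at the width $\delta^s$ of a Taylor remainder, whereas the argument of [A] uses it at width $\delta$. Appendix B iterates (4) to prove Theorem 2. Appendix C proves Theorem 3, using a separate partition for each dyadic size of the pre-activation.

**Remark 5 (Relation to the stratified law).** In case (c), $\gamma=(k+\frac12)/p$ even at $\alpha=0$. So for $C^{k+1}$ pre-activations with $k\ge1$, the classical bound holds for all data up to a polylogarithmic factor, with constants independent of the input space.

At $s=1$, $\gamma_{\rm b}$ equals the exponent $\min\{s_1/p,\ s_0/(p-\nu)\}$ of [A, Theorem 3] with $s_1=k+\frac12$, $s_0=k+\frac\alpha2$ and codimension $\nu=1-\alpha$. For $\alpha<1$ it falls below the classical value exactly when $p>2k+1$.

**Remark 6 (Smooth classifiers).** For $k=0$, Lemma 17 covers the classifiers $\phi_\theta$ to $L^1(P_X)$ accuracy $\varepsilon$ with $\varepsilon^{-p\max\{1,1/(s\alpha)\}-o(1)}$ balls. When $s\alpha\ge1$, this is Haussler's exponent for VC dimension $p$.

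## 4 EXAMPLES IN WHICH THE LOSS IS REAL

**Theorem 7 (Sharpness).** *Let $\varepsilon>0$.*

*(i) Some ridge model has $e_m(\mathcal F)\ge c\,m^{-1/2-\gamma-\varepsilon}$ for all $m$.*

*(ii) If $p\ge2$, some free-bias model has $e_m(\mathcal F)\ge c\,m^{-1/2-\gamma_{\rm b}-\varepsilon}$ for all $m$.*

*(iii) If $k=0$ and $s\alpha<1$, some model has $e_m(\mathcal F)\asymp m^{-1/2-s\alpha/(2p)}$.*

*In (i) and (ii) the input dimension depends on $\varepsilon$ but not on $m$.*

We describe the examples here and verify them in Appendix D.

**Example 8 (A singular hyperplane).** Let $0<\alpha<1$ and $d\ge2$. Give $x=(z,y)\in[-1,1]\times[-1,1]^{d-1}$ a density proportional to $|z|^{\alpha-1}$. This is the distribution of [A, Example 14], where the singularity does not affect the entropy bound for the full ridge family.

Take $g(\theta,x)=z+V(\theta)^\top y$. The map $V$ is a sum of disjoint bumps, each of some width $\ell$ and of height $O(\ell^s)$. Their peaks run through fine grids near $V=0$, the neuron whose boundary is the singular hyperplane. Then

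$$e_m(\mathcal F)\ge c\,m^{-\frac12-\frac{s(k+\alpha/2)}{p}-\frac{k+1/2}{d-1}}(\log 2m)^{-C}.\tag{5}$$

**Example 9 (Many parallel slabs).** Take $g=z+V(u)^\top y+b$. At each scale $\ell$ used by $V$, let part of the mass of $z$ lie on about $\ell^{-s\alpha}$ evenly spaced intervals of length about $\ell^s$. The bias moves the construction of Example 8 onto each interval. This multiplies the number of independent features by $\ell^{-s\alpha}$ and produces the denominator $p-1+s\alpha$.

**Example 10 (Thresholded gratings).** Let $k=0$, $0<\alpha<1$ and $x=(\xi,\varphi)$. The frequency $\xi\in\mathbb Z^p\setminus\{0\}$ has probability proportional to $|\xi|^{-p-s\alpha}$. The phase $\varphi$ is independent and uniform on $[0,2\pi]$. Put

$$g(\theta,x)=|\xi|^{-s}\cos(2\pi\xi^\top\theta+\varphi).$$

The input is a random image, and neuron $\theta$ thresholds it at position $\theta$. This model proves part (iii).

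**Remark 11 (The smoothness in case (c) is needed).** Let $k\ge1$. Split $\Theta$ into $m=\ell^{-p}$ cubes with centres $\theta_i$. Let $0\le\chi_i\le1$ be rescaled bumps supported in them, with $\chi_i(\theta_i)=1$. For $x$ uniform on $\{\pm1\}^m$, put $g=1+\frac12\ell^s\sum_ix_i\chi_i(\theta)$.

The constants $A$ and $C_0$ do not depend on $m$, and $\phi_{\theta_i}=a+a'x_i$ with $a'\asymp\ell^s$. Lemma 18 gives $e_m\gtrsim m^{-1/2-s/p}$. So for $s<k+\frac12$ the classical exponent cannot hold with constants independent of the input space.

## 5 LEARNING RATES

**Corollary 12.** *Let $\mathfrak R_n$ be the minimax squared $L^2(P_X)$ risk over $\mathcal F$, given $n$ i.i.d. observations with design $P_X$ and Gaussian noise of fixed variance. Put $\beta=(1+2\gamma)/(2+2\gamma)$, and let $\varepsilon>0$.*

*Every model in Theorem 2 has $\mathfrak R_n\lesssim n^{-\beta+\varepsilon}$, and some ridge model has $\mathfrak R_n\gtrsim n^{-\beta-\varepsilon}$. The same holds for free-bias models with $\gamma_{\rm b}$ in place of $\gamma$. In Example 10 with $s\alpha<1$,*

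$$\mathfrak R_n\asymp n^{-(p+s\alpha)/(2p+s\alpha)}.$$

*Proof.* The class is uniformly bounded, so the following bounds of Yang & Barron (1999) apply. Suppose $n\varepsilon_n^2\ge1$ bounds the logarithm of the covering number at radius $\varepsilon_n$. Then $\mathfrak R_n\lesssim\varepsilon_n^2$. Moreover $\mathfrak R_n\gtrsim\delta_n^2$ whenever the logarithm of the packing number at radius $\delta_n$ exceeds a sufficiently large constant times $n\varepsilon_n^2$. Insert Theorems 2, 3 and 7, with their $\varepsilon$ taken small enough. □

## 6 DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

Our exponents are worst cases over the models of Definition 1, and a particular model can have much smaller entropy. For $k\ge1$ the examples with a loss need $s<\frac32$ and an input dimension large relative to $p$. They are consistent with the absence of any loss for unrestricted ridge features. For threshold features, a loss occurs at every finite $s$ once $\alpha<1/s$.

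**Open problem 13 (Fixed input dimension).** When $s(2k+\alpha)<2k+1$, Theorem 2 and (5) differ by $(k+\frac12)/(d-1)$ in the exponent. What is the exact worst case for each $d$?

**Open problem 14 (Logarithms).** Can $L(m)$ be removed when $s(2k+\alpha)>2k+1$? Our partition has $O(\log\log m)$ steps and loses a constant at each.

## REPRODUCIBILITY STATEMENT

The remaining proofs are in Appendices A–D, and external results are stated where they are used. No claim depends on computation.

## A PROOF OF PROPOSITION 4

### A.1 Two facts from real algebraic geometry

Write $Z(F)$ for the real zero set of a polynomial $F$, and $b_0$ for the number of connected components.

**(G)** (Guth, 2015.) Let $\Gamma$ be a finite set of $(p-1)$-dimensional varieties in $\mathbb R^p$, each the zero set of a polynomial of degree at most $r$. For every $D\ge1$ there is a polynomial $F\neq0$ of degree at most $D$ such that each component of $\mathbb R^p\setminus Z(F)$ meets at most $C(p,r)|\Gamma|/D$ members of $\Gamma$.

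**(W)** (Warren, 1968.) A polynomial $F$ on $\mathbb R^j$ of degree at most $D$, where $D\ge1$, satisfies $b_0(\mathbb R^j\setminus Z(F))\le C(j)D^j$.

### A.2 The step for polynomials

Let $\mathcal P_r$ be the polynomials of degree at most $r$ on $\mathbb R^p$, and write $\operatorname{osc}_Sq=\max_Sq-\min_Sq$.

**Lemma 15.** *Let $S\subset\mathbb R^p$ be finite, let $\mu$ be a finite Borel measure on $\mathcal P_r$, and let $1\le D\le E$ be integers. Let $p'\in\{p-1,p\}$, and let $\mathcal H$ consist of $E-1$ hyperplanes orthogonal to each of the first $p'$ axes. Then $S$ splits into parts $S'$, each in the closure of one region of $\mathcal H$, such that*

$$\operatorname{osc}_{S'}q\le\frac CD\operatorname{osc}_Sq\quad(q\in\mathcal P_r),\qquad \mu\{q:\min_{S'}q<0<\max_{S'}q\}\le\frac CD\,\mu(\mathcal P_r).$$

*There are at most $E^p+CDE^{p-1}$ parts if $p'=p$, and at most $CDE^{p-1}$ if $p'=p-1$. Here $C=C(p,r)$.*

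*Proof. Crossings.* We may assume $\mu(\mathcal P_r)=1$. Consider the sign patterns on $S$ that contain both a plus and a minus and have positive mass. Let their masses be $\mu_1,\dots,\mu_K$.

For pattern $i$, choose one representative and add $\lceil K\mu_i\rceil$ different small constants to it. Choose the constants so that the nonzero signs on $S$ are preserved and all resulting zero sets are distinct. This gives at most $2K$ varieties. Each separates $\mathbb R^p$, so it has dimension $p-1$. Let $F_1$ be given by (G), with $F_1=1$ if $K=0$.

Suppose $S'\subset S$ lies in the closure of a component $O$ of $\mathbb R^p\setminus Z(F_1)$. If pattern $i$ has both strict signs on $S'$, each of its $\lceil K\mu_i\rceil$ polynomials takes both signs on $O$, and so vanishes somewhere in $O$. By (G), these patterns have total mass at most $C/D$.

*Oscillation.* Let $n$ be the dimension of $\mathcal P_r|_S$. Choose $\theta_1,\dots,\theta_n\in S$ maximising the absolute interpolation determinant. By Cramer's rule there are $q_1,\dots,q_n\in\mathcal P_r$ such that, on $S$, we have $|q_i|\le1$ and $q=\sum_iq(\theta_i)q_i$ for every $q\in\mathcal P_r$.

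Let $F_2$ be the product of $q_i-l/D$ over all nonconstant $q_i$ and all integers $|l|\le D$. If $S'\subset S$ lies in the closure of a component of $\mathbb R^p\setminus Z(F_2)$, then $\operatorname{osc}_{S'}q_i\le1/D$ for each $i$. Hence $\operatorname{osc}_{S'}q\le(n/D)\max_S|q|$. Apply this to $q-\min_Sq$.

*Counting.* Put $F=F_1F_2$, a nonzero polynomial of degree at most $CD$. The set $\mathbb R^p\setminus(Z(F)\cup\bigcup\mathcal H)$ is dense and has finitely many components. Assign each point of $S$ to one component whose closure contains it. The resulting parts satisfy both estimates, and it remains to count the components.

For an open set $O$ and a hyperplane $H$,

$$b_0(O\setminus H)\le b_0(O)+b_0(O\cap H).$$

Indeed, form a graph whose vertices are the components of $O\setminus H$. Each component of $O\cap H$ gives one edge, joining the components on its two sides. The connected components of this graph correspond to those of $O$.

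By induction on $|\mathcal H|$, the number of parts is at most $\sum_Gb_0(G\setminus Z(F))$. Here $G$ runs over the nonempty intersections of subfamilies of $\mathcal H$, including $\mathbb R^p$. Points $G$ occur only if $p'=p$, and contribute at most $E^p$. For $j\ge1$ there are at most $CE^{p-j}$ flats of dimension $j$, and each contributes at most $CD^j$ by (W). Since $D\le E$, their total is at most $CDE^{p-1}$. □

### A.3 The step for smooth functions

On the given cube, let $q_x$ be the Taylor polynomial of $g(\cdot,x)$. It is measurable in $x$, and $|g(\cdot,x)-q_x|\le\eta:=C\delta^s$ there. In a free-bias model, expand in $u$ only and retain the term $b$; the same bound then holds on the whole column.

Let $\mu$ be the sum of the images of $\nu$ under $x\mapsto q_x-2\eta$ and $x\mapsto q_x+2\eta$. Apply Lemma 15 with the grid that divides each side of the cube, or of the base of the column, into $E$ equal pieces. Then

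$$\omega(S',x)\le\frac CD\big(\omega(S,x)+2\eta\big)+2\eta,$$

which gives (2).

Now suppose that $x$ cuts $S'$ and $\omega(S',x)>6\eta$. Then $\max_{S'}g(\cdot,x)>3\eta$ or $\min_{S'}g(\cdot,x)<-3\eta$. In the first case $q_x-2\eta$ takes both strict signs on $S'$, and in the second case $q_x+2\eta$ does. This gives (3). □

## B PROOF OF THEOREM 2

### B.1 From subspaces to entropy

We use two Hilbert-space estimates (Ball & Pajor, 1990; Carl, 1997).

**(C1)** If $v_1,\dots,v_K$ have norm at most $\rho$, then $e_m(\mathrm{aco}\{v_i\})\le C\rho\sqrt{\log(2K)/m}$.

**(C2)** If a bounded set has covering numbers $O(\varepsilon^{-1/\tau})$, with $\tau>0$, then its absolutely convex hull has $e_m=O(m^{-1/2-\tau})$.

**Lemma 16.** *Let $M\ge1$ and $0<\rho\le1$. Suppose that for every finite $T\subset\Theta$ the features $\phi_\theta$, $\theta\in T$, lie within $\rho$ of a subspace of dimension at most $M$. Then $e_m(\mathcal F)\le C\rho M^{-1/2}$ for $m\ge CM\log(2M/\rho)$.*

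*Proof.* The feature map is Lipschitz if $k\ge1$. If $k=0$, it is $(\alpha/2)$-Hölder by (1). So there is a grid $T$ with $\log|T|\le C\log(2M/\rho)$ whose features form a $\rho M^{-1/2}$-net of all features. Their hull approximates $\mathcal F$ to the same accuracy.

Project this hull onto the subspace and onto its orthogonal complement. The first projection lies in an $M$-dimensional ball of bounded radius, and is covered by a volume estimate. Apply (C1) to the second, and add the two covers. □

### B.2 Iterating the recursion

Put $\beta_1=2k+1$ and $\beta_0=s(2k+\alpha)$, so that $2p\gamma=\min\{\beta_0,\beta_1\}$.

**Lemma 17.** *Let $N=2^n$ with $n\ge1$. Every finite $T\subset\Theta$ splits into at most $\Lambda N^p$ parts $S$, each in a cube of side $1/N$, with $U_k(S)\le\Lambda N^{-2p\gamma}$. One can take $\Lambda=Cn^C$ if $\beta_0>\beta_1$, $\Lambda=e^{C\sqrt n}$ if $\beta_0=\beta_1$, and $\Lambda=C$ if $\beta_0<\beta_1$.*

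*Proof.* Choose integers $0=n_0<\dots<n_J=n$. Start from the single part $T$. At step $i$, refine every part as in (4), with $E_i=2^{n_i-n_{i-1}}$ and some $D_i\le E_i$. Let $u_i$ be the largest value of $U_k$ after step $i$. Then $u_0\le C$ and

$$u_i\le CD_i^{-\beta_1}u_{i-1}+C2^{-\beta_0n_{i-1}}.$$

The final number of parts is at most $N^p\prod_i(1+C_1D_i/E_i)$.

*Case $\beta_0>\beta_1$.* Take $D_i=E_i$, $n_1=1$, and $n_i=\min\{n,\lceil\beta_0n_{i-1}/\beta_1\rceil\}$ for $i\ge2$. Then $J\le C\log 2n$ and $\beta_1n_i\le\beta_0n_{i-1}+\beta_1$. So $v_i=2^{\beta_1n_i}u_i$ satisfies $v_i\le Cv_{i-1}+C$. Both $v_J$ and the product are at most $C^J\le Cn^C$.

*Case $\beta_0=\beta_1$.* Take $D_i=E_i$ and $n_i=\min\{n,i\lceil\sqrt n\rceil\}$. Now $J\le\lceil\sqrt n\rceil$ and $v_i\le Cv_{i-1}+C2^{\beta_1\lceil\sqrt n\rceil}$. Both losses are at most $e^{C\sqrt n}$.

*Case $\beta_0<\beta_1$.* Fix $\lambda\in(\beta_0/\beta_1,1)$. Take $J=\lceil\sqrt n\rceil$, $n_i=n-(J-i)^2$ for $i\ge1$, and $D_i=\lceil E_i^\lambda\rceil$. For $i\ge2$ we have $E_i=2^{2(J-i)+1}$. Hence $\sum_iD_i/E_i\le C$, and the product is bounded.

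Put $j=J-i$. Then $n-n_i=j^2$ and $n_{i-1}\ge n-(j+1)^2$. Unrolling the recursion gives

$$u_J\le C^{J+1}N^{-\lambda\beta_1}+N^{-\beta_0}\sum_{j\ge0}C^{j+1}2^{-\lambda\beta_1j^2+\beta_0(j+1)^2}\le C'N^{-\beta_0},$$

because $\lambda\beta_1>\beta_0$. □

### B.3 Conclusion

Choose $\theta_S$ in each part $S$ of Lemma 17. For $\theta\in S$, put

$$\psi_\theta(x)=g(\theta,x)^k\,\mathbf 1\{g(\theta_S,x)>0\}.$$

This equals $\phi_\theta(x)$ unless $x$ cuts $S$, so $\|\phi_\theta-\psi_\theta\|^2\le U_k(S)$. The functions $\psi_\theta$, $\theta\in S$, lie in or near a space of bounded dimension.

- In case (a), they all coincide.
- In case (b), each is a fixed indicator times a polynomial in $x$ of degree at most $k$.
- In case (c), expand $\theta\mapsto g(\theta,x)^k$ at $\theta_S$. The Taylor coefficients, multiplied by the indicator, span a space of dimension $C(p,s)$. The remainder is at most $CN^{-s}\le CN^{-p\gamma}$.

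Summing these spaces over $S$, we can apply Lemma 16 for large $n$ with $M\asymp\Lambda N^p$ and $\rho\asymp\Lambda^{1/2}N^{-p\gamma}$. It gives

$$e_m(\mathcal F)\le CN^{-p(1/2+\gamma)}\qquad\text{whenever }m\ge Cn\Lambda N^p.$$

Choosing the largest admissible $n$ yields the stated factors $L(m)$.

Finally, let $k=0$ and $s\alpha<1$. Then $\Lambda=C$. Every finite set of features splits into $CN^p$ sets of diameter at most $CN^{-p\gamma}$. So the dictionary has packing numbers, and hence covering numbers, $O(\varepsilon^{-1/\gamma})$. Now (C2) gives the bound with $L=1$. □

## C PROOF OF THEOREM 3

If $s\alpha\ge1$, then $\gamma=(k+\frac12)/p\ge\gamma_{\rm b}$ and Theorem 2 suffices. So assume $s\alpha<1$.

Fix $\varepsilon\in(0,1)$, a small $\rho>0$ and a finite $T\subset\Theta$. Write $a\lessapprox a'$ for $a\le C_\varepsilon\rho^{-C\varepsilon}a'$, where $C$ does not depend on $\varepsilon$ and neither constant depends on $\rho$ or $T$. We will approximate the features in $T$ to error $\lessapprox\rho$ from a subspace of dimension $\lessapprox\rho^{-1/\gamma_{\rm b}}$. Since $\varepsilon$ is arbitrary, Lemma 16 then proves the theorem.

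### C.1 Reduction to one dyadic level

A smooth partition of unity gives $\sigma_k(z)=\sum_{t\in2^{\mathbb Z}}t^k\psi(z/t)$, with $\psi\ge0$ smooth and supported in $[\frac14,1]$. Only levels $t\le4A$ contribute to $\phi_\theta$. By (1), the levels with $t^{2k+\alpha}\le\rho^2$ sum to a function of norm at most $C\rho$. There remain $O(\log(1/\rho))$ levels, which we treat separately.

Fix one of them and put $t'=t\rho^\varepsilon$. We claim that $T$ splits into $\lessapprox\rho^{-1/\gamma_{\rm b}}$ parts $S$ such that

$$t^{2k}\,P_X\big(|g(\theta,X)|\le t,\ \omega(S,X)>t'\big)\lessapprox\rho^2\qquad(\theta\in S).\tag{6}$$

Assume this for now, and pick $\theta_S\in S$. Where $\omega(S,x)>t'$, approximate $t^k\psi(g(\theta,x)/t)$ by zero. By (6), the error is $\lessapprox\rho$.

Elsewhere, use the Taylor expansion of $\psi$ of degree $I=\lceil1/\varepsilon\rceil$ at $g(\theta_S,x)/t$. Its error is at most $C_\varepsilon\rho$. The difference $g(\theta,x)-g(\theta_S,x)$ is affine in $x$, so the approximants lie in the span of

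$$x^a\,\psi^{(i)}\big(g(\theta_S,x)/t\big)\,\mathbf 1\{\omega(S,x)\le t'\},\qquad|a|\le i\le I.$$

This span has dimension at most $C_\varepsilon$. Summing over parts and levels gives the required subspace.

### C.2 Proof of the claim

If $t^{2k+1}\ge\rho^2$, use a grid of side $ct'$. Then $\omega(S,x)\le t'$ for all $x$, and the number of parts is $\lessapprox\rho^{-2p/(2k+1)}\le\rho^{-1/\gamma_{\rm b}}$.

Otherwise $t^{2k+1}<\rho^2<t^{2k+\alpha}$. By continuity there are $\ell,h\in[t,1]$ with

$$\ell^sh=t,\qquad t^{2k}\ell^{s\alpha}h=\rho^2.$$

Thus $\rho=\ell^{s(k+\alpha/2)}h^{k+1/2}$, and the definition of $\gamma_{\rm b}$ gives

$$\ell^{-(p-1+s\alpha)}h^{-p}\le\rho^{-1/\gamma_{\rm b}}.\tag{7}$$

*A random shift.* Replace $g$ by $g+\zeta$, where $\zeta$ is independent and uniform on $[-2t,2t]$. This leaves oscillations unchanged. It also preserves (1) up to a constant, because

$$\Pr(|g+\zeta|\le\tau)\le\min\{1,\tau/(2t)\}\,C_0(2t+\tau)^\alpha\le C\tau^\alpha.$$

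In the two stages below, cutting refers to this enlarged model, and we use the column form of Proposition 4. Fix an integer $E\ge(2C_1)^2$. The stages will have $J\le C+C\log(1/\rho)/\log E$ steps in total. Since $C_1$ does not depend on $E$, we can choose $E=E(\varepsilon)$ so large that every factor $C^J$ below is $\lessapprox1$.

*First stage.* Take $D=\lceil E^{s\alpha}\rceil$ and $J_1=\lceil\log(1/\ell)/\log E\rceil$ steps. Use (4) for $U_0$, the probability of cutting. Its largest value $\pi_i$ after step $i$ satisfies

$$\pi_i\le CE^{-s\alpha}\pi_{i-1}+CE^{-(i-1)s\alpha}.$$

We obtain $\lessapprox\ell^{-(p-1+s\alpha)}$ parts, each in a column of side at most $\ell$, and $\pi_{J_1}\lessapprox\ell^{s\alpha}$.

*Second stage.* Take $D=E$ and put $\tau_i=(2C_1)^iE^{1-i}\ell^s$. For a part $S$ obtained after $i\ge0$ further steps, let $B_i(S)$ be the event that the input cuts $S$ and has oscillation greater than $\tau_i$ on $S$.

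At step $i\ge1$, refine $S$ with $\nu$ equal to the input law restricted to $B_{i-1}(S)$. The column containing $S$ has side $\delta\le\ell E^{1-i}$. As $s\ge1$, we have $C_1\delta^s\le\tau_i/2$. By (2), oscillation at most $\tau_{i-1}$ on $S$ implies oscillation at most $\tau_i$ on each new part $S'$. Hence $B_i(S')\subset B_{i-1}(S)$, and (3) gives

$$\Pr(B_i(S'))\le\frac{C_1}{E}\Pr(B_{i-1}(S)).$$

Stop at the first $J_2$ with $\tau_{J_2}\le t'$. Then $h^{-1}\le E^{J_2}\lessapprox h^{-1}$. This stage multiplies the number of parts by at most $(C_1E^p)^{J_2}\lessapprox h^{-p}$, so (7) gives the claimed count. Each final part satisfies $\Pr(B_{J_2}(S))\lessapprox\ell^{s\alpha}h$.

*Removing the shift.* Suppose $\theta\in S$, $|g(\theta,x)|\le t$ and $\omega(S,x)>t'$. The interval spanned by $g(S,x)$ meets $[-2t,2t]$ in length at least $t'$. So $(x,\zeta)\in B_{J_2}(S)$ with probability at least $\rho^\varepsilon/4$ over $\zeta$. The probability in (6) is therefore $\lessapprox\ell^{s\alpha}h=\rho^2t^{-2k}$. □

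## D PROOF OF THEOREM 7

### D.1 Two lower estimates

**Lemma 18.** *If features $v_1,\dots,v_M$ satisfy $\|\sum_ic_iv_i\|\ge\lambda\|c\|_2$ for all $c\in\mathbb R^M$, then $e_M(\mathcal F)\gtrsim\lambda M^{-1/2}$.*

*Proof.* Their absolutely convex hull has $M$-dimensional volume at least $(2\lambda)^M/M!$. A ball of radius $\varepsilon$ meets their span in volume at most $(C\varepsilon/\sqrt M)^M$. Compare the first volume with $2^{M-1}$ times the second. □

The next lemma uses the Fourier method for bounding Gram matrices from below, as in Narcowich & Ward (1991).

**Lemma 19.** *Let $n\ge0$ and $q\ge1$ be integers, let $h>0$, and put $R=(n+k+1)qh$. Let $\mathcal V=h\{0,\dots,q-1\}^n$, and let $\mathcal B\subset4h\mathbb Z$ be finite. Let $y$ be uniform on $[-1,1]^n$. Let $z$ be bounded and independent of $y$, with density at least $\lambda$ on the $2R$-neighbourhood of $-\mathcal B$. Then*

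$$\mathbb E\Big|\sum_{v\in\mathcal V,\,b\in\mathcal B}c_{v,b}\,\sigma_k(z+v^\top y+b)\Big|^2\ge c(n,k)\,\lambda h^{2k+1}\sum_{v,b}c_{v,b}^2.$$

*Proof.* Call the sum $f(z,y)$. Let $\Delta_h$ be the forward difference in $z$. The spline $B=\Delta_1^{k+1}\sigma_k$ is supported in $[-k-1,0]$, and $|\widehat B(\xi)|=k!\,|2\sin(\xi/2)/\xi|^{k+1}$. We have

$$\Delta_h^{k+1}f=h^k\sum_{v,b}c_{v,b}\,B\big((z+v^\top y+b)/h\big).$$

This vanishes unless $z$ is within $R$ of $-\mathcal B$, and there it involves only values of $f$ within $2R$ of $-\mathcal B$. By the triangle inequality and Plancherel's theorem,

$$\mathbb E f^2\gtrsim\lambda\,\mathbb E_y\int_{\mathbb R}|\Delta_h^{k+1}f|^2\,dz\gtrsim\lambda h^{2k+1}\int_\pi^{3\pi/2}\mathbb E_y\Big|\sum_{v,b}c_{v,b}\,e^{i\xi(v^\top y+b)/h}\Big|^2d\xi.$$

Restrict $y$ to $[-\pi/\xi,\pi/\xi]^n$. On this cube, terms with different $v$ are orthogonal. After that, terms with different $b$ are orthogonal in $\xi$, because $b/h\in4\mathbb Z$ and the interval has length $\pi/2$. □

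### D.2 The classical term

Take $n=p-1$ and $g=z+u^\top y+b$, with $z$ uniform on a sufficiently long interval centred at $0$. This is a ridge model, and a free-bias model if $p\ge2$. It satisfies (1) for every $\alpha\le1$.

Apply Lemma 19 with $h=1/q$ and $\mathcal B=4h\mathbb Z\cap[0,1]$. There are $M\asymp q^p$ features, so Lemma 18 gives $e_m\gtrsim m^{-1/2-(k+1/2)/p}$, the order found by Siegel & Xu (2024).

This proves (i) and (ii) whenever the first term attains the minimum in $\gamma$ or $\gamma_{\rm b}$, and in particular when $\alpha=1$. It remains to treat the second terms. We may assume $0<\alpha<1$: a model with a small positive margin exponent is also admissible for $\alpha=0$, and both terms are continuous in $\alpha$.

### D.3 The weight family

Put $n=d-1\ge1$. Let $p'=p$ for Example 8 and $p'=p-1$ for Example 9. Choose disjoint cubes $Q_j\subset[0,1]^{p'}$, $j\ge1$, of side $c_*j^{-2}$. Split $Q_j$ into $2^{jnp'}$ cubes of side $\ell_j=c_*j^{-2}2^{-jn}$. Put

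$$q_j=2^{jp'},\qquad h_j=\ell_j^s/q_j,\qquad\mathcal V_j=h_j\{0,\dots,q_j-1\}^n,\qquad R_j=(n+k+1)\ell_j^s.$$

Take $c_*$ small enough that $2R_j\le1$ for all $j$.

There are exactly $|\mathcal V_j|$ small cubes in $Q_j$. Index their centres as $u_v$, $v\in\mathcal V_j$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^{p'}$ with $\chi(0)=1$. On the cube centred at $u_v$, set

$$V(u)=v\,\chi\big((u-u_v)/\ell_j\big),$$

and set $V=0$ elsewhere.

Since $|v|\le\sqrt n\,\ell_j^s$, the bumps have uniformly bounded $C^s$ norms, and their derivatives of order less than $s$ tend to zero as $j\to\infty$. Their supports are disjoint, so $V\in C^s$. The range of $V$ contains every $\mathcal V_j$.

### D.4 Example 8

The density $\frac\alpha2|z|^{\alpha-1}$ is symmetric and decreasing in $|z|$. Every interval of length $2t$ therefore has mass at most $t^\alpha$. Conditioning on $y$ gives (1).

Apply Lemma 19 with $\mathcal B=\{0\}$ and $\lambda\asymp\ell_j^{s(\alpha-1)}$. With $M_j=q_j^n$, Lemma 18 yields

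$$e_{M_j}(\mathcal F)\gtrsim M_j^{-1/2}\,\ell_j^{s(k+\alpha/2)}\,q_j^{-(k+1/2)}.$$

Here $\ell_j\asymp j^{-2}M_j^{-1/p}$, $q_j=M_j^{1/n}$, and $M_{j+1}/M_j$ is constant. Monotonicity of $e_m$ gives (5). Taking $d$ large proves (i).

### D.5 Example 9

Choose an arithmetic progression $\mathcal B_j\subset4h_j\mathbb Z\cap[0,1]$ with step $\asymp\ell_j^{s\alpha}$ and with $\asymp\ell_j^{-s\alpha}$ terms. Let $\nu_j$ be the law of $\zeta-b$, where $\zeta$ and $b$ are independent and uniform on $[-2R_j,2R_j]$ and $\mathcal B_j$. The density of $\nu_j$ is $\asymp\ell_j^{s(\alpha-1)}$ on the $2R_j$-neighbourhood of $-\mathcal B_j$, and zero elsewhere.

Consider an interval of length $t\le1$. If $t\le\ell_j^s$, its $\nu_j$-mass is $\lesssim t\ell_j^{s(\alpha-1)}\le t^\alpha$. If $t\ge\ell_j^s$, its mass is $\lesssim t+\ell_j^{s\alpha}\le2t^\alpha$. Give $z$ the law proportional to $\sum_jj^{-2}\nu_j$, and let $y$ be independent and uniform on $[-1,1]^n$. Then $g=z+V(u)^\top y+b$ satisfies (1), in fact for all real $b$.

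Now Lemma 19 applies to $M_j=q_j^n|\mathcal B_j|$ features, with $\lambda\asymp j^{-2}\ell_j^{s(\alpha-1)}$. Hence

$$e_{M_j}(\mathcal F)\gtrsim j^{-1}M_j^{-1/2}\,\ell_j^{s(k+\alpha/2)}\,q_j^{-(k+1/2)}.$$

We have $M_j\asymp j^{-2(p-1)}\ell_j^{-(p-1+s\alpha)}$ and $q_j\le M_j^{1/n}$, and $M_{j+1}/M_j$ is bounded. Therefore

$$e_m(\mathcal F)\gtrsim m^{-\frac12-\frac{s(k+\alpha/2)}{p-1+s\alpha}-\frac{k+1/2}{d-1}}(\log2m)^{-C}.$$

Taking $d$ large proves (ii).

### D.6 Example 10

The functions $g(\cdot,x)$ are bounded in $C^s$. Since the phase is uniform and $0<\alpha<1$,

$$P_X(|g(\theta,X)|\le t)\lesssim\sum_{\xi\ne0}|\xi|^{-p-s\alpha}\min\{1,t|\xi|^s\}\lesssim t^\alpha.$$

Let $\theta$ run over $N^{-1}\{0,\dots,N-1\}^p$. The first Fourier coefficient in $\varphi$ of $\sum_\theta c_\theta\phi_\theta$ is $\pi^{-1}\sum_\theta c_\theta e^{2\pi i\xi^\top\theta}$. Keep only the frequencies $\xi\in\{1,\dots,N\}^p$. The discrete Parseval identity gives

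$$\Big\|\sum_\theta c_\theta\phi_\theta\Big\|^2\gtrsim N^{-p-s\alpha}\cdot N^p\,\|c\|_2^2.$$

By Lemma 18, $e_m(\mathcal F)\gtrsim m^{-1/2-s\alpha/(2p)}$. When $s\alpha<1$, Theorem 2 gives the reverse inequality. This proves (iii). □
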